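\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\bar\gamma}

\begin{document}

\title[Many-insurer robust games with private types]{Many-insurer robust games with private types: a critical horizon for the mean-field approximation and markets without equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

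\begin{abstract}
This paper asks how far the robust mean-field equilibrium of Guan, Liang and Xia (2024) describes a finite market in which insurers do not know their competitors' types. Types are drawn independently from a finite set, and the stock follows an incomplete 4/2 model. Strategies are open-loop with bounded investment coefficients, and the homothetic ambiguity penalty is taken in recursive form. The answer depends on the extreme types, however rare they are. If the equity premium is non-zero and some type has competition weight one, the $n$-insurer game has no equilibrium for any $n\geqslant2$ and any horizon, although the mean-field equilibrium exists whenever the mean weight is below one. For mean weight below one, scalar Riccati equations determine a critical horizon $T^*\in(0,\infty]$. For $T<T^*$, the mean-field strategies form an $O(1/n)$-equilibrium. For $T>T^*$ and all large $n$, they give some type the value $-\infty$, and uniformly bounded profiles with deterministic coefficients have an equilibrium error bounded away from zero. This happens with the calibrated parameters of Guan, Liang and Xia once an arbitrarily small fraction of insurers ignore competition. If all weights are below one, an exponential reweighting of the type distribution restores an $O(1/n)$-equilibrium on every horizon.
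\end{abstract}
\maketitle

\section{\bf Introduction}

Games of relative performance are among the few stochastic differential games with explicit solutions. \citet{ET15} study investors with exponential utility who compare their wealth with that of their peers. \citet{LZ19} solve the $n$-agent and mean-field games in log-normal markets and describe the population by a random type. Incomplete markets and random coefficients are treated by \citet{KMS20}, \citet{HZ22} and \citet{FZ23}. \citet{GLX24} consider ambiguity-averse insurers who buy proportional reinsurance and trade a stock with the 4/2 volatility of \citet{G17}. They obtain the robust $n$-insurer equilibrium for known types and the robust mean-field equilibrium for a discrete type distribution. Both exist on every horizon, under parameter conditions that do not involve competition, as long as the \emph{mean} competition weight is below one.

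The $n$-insurer formula uses the risk aversion, ambiguity aversion and competition weight of every competitor. The mean-field formula uses only their distribution, and this is its practical attraction. Such a formula is usually justified by showing that it gives an approximate equilibrium when the players' characteristics are drawn independently; see \citet{HMC06} and \citet{CD18}. Positive results have recently been obtained for robust games. \citet{DLW26} prove an asymptotic $\varepsilon$-Nash property for a relative-performance game whose coefficients range over compact intervals, and \citet{DL26} derive $\varepsilon$-Nash equilibria from an entropy-penalized mean-field game. \citet{HK26} prove convergence for a reinsurance market when the empirical type distributions converge. The closest negative results known to us rest on other mechanisms. The failure of the approximate Nash property in \citet{CF18} uses absorption and degenerate noise. The market without equilibrium in \citet{FdR11} has complete information and different trading constraints for different agents.

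We show that this justification has a precise limit in the model of \citet{GLX24}. We keep their dynamics and their bounded investment coefficients. Each insurer privately draws a type from a finite set and then observes the Brownian motions, but not the books of its competitors. Strategies are evaluated by the recursive form of the homothetic penalty. There are three findings.

First, the existence condition does not survive. Theorem \ref{thm:exact} shows that, in any equilibrium, each type must with positive probability be almost as leveraged near maturity as if the whole market shared its type. The bound involves neither $n$ nor the probability of the type. In particular, if the equity premium is non-zero, a single type with competition weight one rules out equilibrium for every $n\geqslant2$ and every horizon.

Second, when the mean weight is below one, the mean-field strategies have a critical horizon $T^*$, possibly infinite (Theorem \ref{thm:horizon}). Below it they form an $O(1/n)$-equilibrium. Above it, for all large $n$, some type obtains $-\infty$ by following them, while a deviation recovers the mean-field value up to $O(1/n)$. No uniformly bounded deterministic correction of the coefficients makes the error vanish (Theorem \ref{thm:det}). With the calibrated market and the first insurer of \citet{GLX24}, an arbitrarily small admixture of non-competitive insurers gives $T^*<4.4$, whereas their horizon is $T=5$ (Proposition \ref{prop:num}).

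Third, if every competition weight is below one, the formula can be repaired on all horizons. It suffices to reweight the type distribution exponentially by the trading gains that each type would have made so far (Theorem \ref{thm:repair}).

Several ingredients are borrowed. Moment explosions under square-root volatility are studied by \citet{AP07}, and related failures in portfolio choice by \citet{KK04}. \citet{Gew01} observes that parameter uncertainty can make expected utility infinite, and the strategic force of rare types goes back to \citet{KMRW82}. Our hedge is the exponential-weights rule of \citet{CL06}, a relative of the universal portfolio of \citet{C91}. To our knowledge, the leverage bound, the non-existence theorem and the critical horizon for the approximate Nash property are new.

Section 2 describes the market and Section 3 the game. Section 4 treats exact equilibria, and Section 5 the mean-field strategies. Section 6 gives the calibrated example and Section 7 concludes. The proofs are collected in the Appendices.

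\section{\bf Financial model}

Fix $T>0$ and $n\geqslant2$. Let $\bW=(W,B,\tilde W,\hat W_1,\dots,\hat W_n)$ be a standard Brownian motion under $\PP$, with augmented filtration $\mathbb F=(\cF_t)_{t\leqslant T}$. Its components drive equity risk, volatility risk, common insurance risk and the idiosyncratic insurance risks. Cash earns the rate $r$, and the stock satisfies
\begin{align*}
\frac{\rd S}{S}&=\big(r+m(\mathsf aZ+\mathsf b)\big)\rd t+\Big(\mathsf a\sqrt Z+\frac{\mathsf b}{\sqrt Z}\Big)\rd W,\\
\rd Z&=\kappa(\bar Z-Z)\rd t+\nu\sqrt Z\,(\rho\,\rd W+\bar\rho\,\rd B),\qquad Z(0)=z^0 .
\end{align*}
Here $\mathsf a,\mathsf b\geqslant0$ are not both zero, $\kappa,\bar Z,\nu,z^0>0$, $2\kappa\bar Z>\nu^2$ and $\bar\rho=\sqrt{1-\rho^2}$. We assume $|\rho|<1$ throughout, so that the market is incomplete.

Let $\mathbb U$ be a finite set of types with probabilities $p_u>0$. Type $u$ has an initial surplus $x^0_u$, a claim intensity $\lambda_u$, claim moments $\mu_{u1},\mu_{u2}$ and a loading $\eta_u$. Its preferences are given by a competition weight $\theta_u\in[0,1]$, a risk aversion $\delta_u>0$ and ambiguity aversions $\psi_{u1},\dots,\psi_{u4}\geqslant0$ towards the four sources of risk. With common claim intensity $\hat\lambda>0$ and reinsurance loading $\hat\eta>0$, put
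\[
\sigma_u=\sqrt{\hat\lambda}\,\mu_{u1},\quad
\hat\sigma_u=\sqrt{(\hat\lambda+\lambda_u)\mu_{u2}-\sigma_u^2},\quad
b_u(a)=(\hat\lambda+\lambda_u)\big(\eta_u\mu_{u1}-\hat\eta\mu_{u2}(1-a)^2\big).
\]

Let $g(t)=e^{r(T-t)}$. As in \citet{GLX24}, an admissible strategy is an $\mathbb F$-progressive pair $(\ell,a)$ with $\ell$ bounded and $a\in[0,1]$. The insurer retains the proportion $a$ of its claims and holds the amount $\ell Z/(g(\mathsf aZ+\mathsf b))$ in the stock. The bound on $\ell$ may depend on the strategy. If insurer $i$ has type $u$ and uses $(\ell_{i,u},a_{i,u})$, its surplus compounded to time $T$ is $X_{i,u}=G_{i,u}+I_{i,u}$, where
\begin{align*}
G_{i,u}(t)&=\int_0^t\ell_{i,u}\,\rd R,\qquad \rd R=mZ\,\rd t+\sqrt Z\,\rd W,\\
I_{i,u}(t)&=g(0)x_u^0+\int_0^tg\,b_u(a_{i,u})\,\rd s+\int_0^tg\,a_{i,u}\,(\sigma_u\rd\tilde W+\hat\sigma_u\rd\hat W_i).
\end{align*}

\section{\bf Robust $n$-insurer game with private types}

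The types $U_1,\dots,U_n$ are independent with law $p$ and independent of $\bW$. Insurer $i$ observes $U_i$ and $\bW$, as the representative insurer of the mean-field game does. A \emph{profile} is thus a family of admissible strategies $(\ell_{i,u},a_{i,u})_{i\leqslant n,\,u\in\mathbb U}$. It is \emph{deterministic} if all $\ell_{i,u}$ and $a_{i,u}$ depend on time only. All the equilibrium strategies in \citet{GLX24} have deterministic coefficients.

An insurer of type $u$ applies the utility $x\mapsto-e^{-\delta_ux}/\delta_u$ to its terminal surplus minus $\theta_u$ times the average terminal surplus. Averaging over the competitors' types, given $\cF_T$, yields the utility of
\begin{equation}\label{xi}
\xi_{i,u}=\Big(1-\frac{\theta_u}n\Big)X_{i,u}(T)-\frac1{\delta_u}\sum_{k\neq i}\ln\sum_{v}p_v\,e^{\delta_u\theta_uX_{k,v}(T)/n}.
\end{equation}
Keeping a single term of each inner sum gives, for every $v\in\mathbb U$,
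\begin{equation}\label{one}
\xi_{i,u}\leqslant\Big(1-\frac{\theta_u}n\Big)X_{i,u}(T)-\frac{\theta_u}n\sum_{k\neq i}X_{k,v}(T)+\frac{n-1}{\delta_u}\ln\frac1{p_v}.
\end{equation}

Ambiguity concerns the drift of $\bW$. Following \citet{M04}, a drift $q_j$ in source $j$ is penalized at the rate $-\delta_uV q_j^2/(2\psi_{uj})$, where $V<0$ is the continuation utility. Set
\[
\gamma_{uj}=\delta_u+\psi_{uj},\qquad \Gamma_u=\operatorname{diag}(\gamma_{u1},\gamma_{u2},\gamma_{u3},\gamma_{u4},\dots,\gamma_{u4}),\qquad \bg=\max_{u,j}\gamma_{uj}.
\]
Minimize over the drifts and write $V=-e^{-\delta_uY}/\delta_u$. By It\^o's formula, the recursion for $V$ becomes
\begin{equation}\label{bsde}
\rd Y=\tfrac12\zeta^\top\Gamma_u\zeta\,\rd t+\zeta^\top\rd\bW,\qquad Y(T)=\xi,
\end{equation}
where $\xi$ is the terminal payoff; see \citet{S03} for this link with recursive utility. We define the value by the dual formula for $Y(0)$, which remains meaningful when \eqref{bsde} has no solution.

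Let $\cQ$ be the set of probability measures $\Q\sim\PP$ on $\cF_T$ with finite relative entropy $H(\Q)=\frac12\E^\Q\int_0^T|q|^2\rd t$, where $q$ is the Girsanov kernel of $\Q$. Let $L^{\exp}$ consist of the $\cF_T$-measurable $\xi$ with $\E e^{c|\xi|}<\infty$ for some $c>0$. For such $\xi$ put
\begin{equation}\label{R}
\cR_u(\xi)=\inf_{\Q\in\cQ}\big\{\E^\Q\xi+\Pi_u(\Q)\big\}\in[-\infty,\infty),\qquad
\Pi_u(\Q)=\frac12\E^\Q\int_0^Tq^\top\Gamma_u^{-1}q\,\rd t .
\end{equation}
The functional $\cR_u$ is a monotone and concave certainty equivalent. The value of insurer $i$ with type $u$ is $J_{i,u}=\cR_u(\xi_{i,u})$.

\begin{definition}
A profile is a \emph{robust $\varepsilon$-equilibrium} if, for all $i$ and $u$, no admissible replacement of $(\ell_{i,u},a_{i,u})$ yields a value above $J_{i,u}+\varepsilon$. For $\varepsilon=0$ it is a \emph{robust equilibrium}.
\end{definition}

\begin{remark}
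\citet{GLX24} scale the penalty by the optimal value function, which is explicit when types are known, and they bound the kernels. We scale it by the continuation utility of the strategy being evaluated, and we impose no bound. With known types the two conventions lead to the same HJBI equation and the same candidate strategies. Proposition \ref{prop:num}(ii) gives a failure that does not depend on the convention.
\end{remark}

\section{\bf Robust $n$-insurer equilibrium}

If all insurers are known to have type $u$ and $\theta_u<1$, the equilibrium investment coefficient of \citet{GLX24} at maturity is
\[
\Lambda_u=\frac{m}{\gamma_{u1}(1-\theta_u)}.
\]
The next theorem shows that the mere possibility of such a market constrains every equilibrium.

\begin{theorem}\label{thm:exact}
Let $n\geqslant2$ and $T>0$. Consider any robust equilibrium, symmetric or not, and put $\bar\ell_u=\frac1n\sum_i\ell_{i,u}$. For every type $u$ and every $t_0\in[0,T)$,
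\begin{equation}\label{lev}
\operatorname*{ess\,inf}_{[t_0,T]\times\Omega}\,(1-\theta_u)\bar\ell_u\;\leqslant\;\frac m{\gamma_{u1}}\;\leqslant\;\operatorname*{ess\,sup}_{[t_0,T]\times\Omega}\,(1-\theta_u)\bar\ell_u .
\end{equation}
Consequently, $\max_i\|\ell_{i,u}\|_\infty\geqslant|\Lambda_u|$ whenever $\theta_u<1$. If $m\neq0$ and $\theta_u=1$ for some type $u$, no robust equilibrium exists.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The constant in \eqref{lev} is exact, as the market with a single type shows. With known types, the existence condition of \citet{GLX24} fails only if all $n$ weights equal one. Unless every type has weight one, this event has exponentially small probability. With private types, the same event removes the equilibrium altogether.

\begin{remark}
For $\theta_u=1$, inequality \eqref{one} bounds $\sum_i\xi_{i,u}$ from above. It is tempting to conclude at once, on the ground that an optimal payoff is a decreasing function of a martingale density and such a density comes arbitrarily close to zero. The last statement is false here. If $\rho<0<m$ and $m\nu\leqslant2\kappa|\rho|$, as in Section 6, the kernel $-\frac m\rho\sqrt Z(\rho,\bar\rho,0,\dots,0)$ defines a martingale measure for $R$ with log-density
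\[
\frac m{|\rho|\nu}\big(Z(T)-z^0-\kappa\bar ZT\big)+\frac m{|\rho|}\Big(\frac\kappa\nu-\frac m{2|\rho|}\Big)\int_0^TZ\,\rd t,
\]
which is bounded below. The proof shows instead that an equilibrium would force the terminal surpluses to dominate a multiple of $Z(T)$. This is impossible because part of the volatility risk is not traded.
\end{remark}

\section{\bf Robust mean-field game}

Throughout this section we assume $\bar\theta:=\sum_up_u\theta_u<1$. Define
\begin{align*}
N_u(y,A)&=my-\kappa A-\frac{\gamma_{u1}}2(y+\nu\rho A)^2-\frac{\gamma_{u2}}2\nu^2\bar\rho^2A^2,\\
N_u^*(A)&=\max_yN_u(y,A)=\frac{m^2}{2\gamma_{u1}}-(\kappa+m\nu\rho)A-\frac{\gamma_{u2}}2\nu^2\bar\rho^2A^2 .
\end{align*}
The solution $A_u^*$ of $-\dot A=N_u^*(A)$, $A(T)=0$, exists for all $t\leqslant T$, because it stays between $0$ and the larger root of $N_u^*$. In our notation, the robust mean-field equilibrium of \citet{GLX24} is as follows.\footnote{Their function $h$ is $-\delta_uA^*_u$. We work with the Riccati equation itself, since a factor $m^2$ appears to be missing from the printed constants $c_{i,2}$ and $c_{i,3}$. The factor $1-\theta/n$ in their $R_U$ is replaced by its limit $1$.} The investment coefficients are
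\begin{equation}\label{mf}
\ell_u^*=y_u^*+\theta_u\frac{\sum_vp_vy_v^*}{1-\sum_vp_v\theta_v},\qquad y_u^*=\frac m{\gamma_{u1}}-\nu\rho A_u^* .
\end{equation}
The retention $a_u^*(t)$ maximizes, over $a\in[0,1]$,
\begin{equation}\label{mfa}
b_u(a)-\frac{g(t)}2\Big[\gamma_{u3}\big(\sigma_ua-\theta_u\bar s(t)\big)^2+\gamma_{u4}\hat\sigma_u^2a^2\Big],\qquad \bar s(t)=\sum_vp_v\sigma_va_v^*(t).
\end{equation}
The equation for $\bar s(t)$ is a contraction with constant at most $\bar\theta$, so $a^*$ is well defined. We write $V_u$ for the mean-field value of type $u$; see \eqref{Psi}. The \emph{mean-field profile} is $(\ell_{i,u},a_{i,u})=(\ell_u^*,a_u^*)$.

For a deterministic, locally bounded function $y$, let $A_u^y$ be the maximal backward solution of
\begin{equation}\label{ric}
-\dot A(t)=N_u\big(y(t),A(t)\big),\qquad A(T)=0 .
\end{equation}
The net stock exposure of type $u$ against a population made up of type $v$ alone is
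\[
y_{uv}=\ell_u^*-\theta_u\ell_v^* .
\]
It is defined on $(-\infty,T]$ and depends only on $T-t$.

\begin{definition}
Let $(T-T_{uv},T]$ be the interval of existence of $A_u^{y_{uv}}$. The \emph{critical horizon} is $T^*=\min_{u,v}T_{uv}\in(0,\infty]$. It depends neither on $T$ nor on $n$.
\end{definition}

\begin{theorem}\label{thm:horizon}
Assume $\bar\theta<1$. The following hold with a constant $C$ independent of $n$.
\begin{enumerate}
\item[(i)] If $T<T^*$, the mean-field profile is a robust $C/n$-equilibrium for all $n\geqslant2$, and $|J_{i,u}-V_u|\leqslant C/n$.
\item[(ii)] If $T>T^*$, there is a type $u$ such that, for all large $n$ and all $i$, the mean-field profile gives $J_{i,u}=-\infty$, while an admissible deviation gives at least $V_u-C/n$. The profile is then not a robust $\varepsilon$-equilibrium for any $\varepsilon<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
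See Appendix \ref{app:mf}.
\end{proof}

The loss in (ii) is already produced by the event that all competitors have type $v$, whose probability is $p_v^{n-1}$. The theorem is therefore compatible with the convergence of the known-type formulas along typical type sequences, which is what \citet{GLX24} observe.

\begin{remark}
Neither weak competition nor a short horizon suffices by itself. Let $m\neq0$, and take two equally likely types with a common weight $\theta\in(0,1)$. Obtain type $v$ from type $u$ by dividing $\delta_u$ and all $\psi_{uj}$ by $K$. Then $y_v^*=Ky_u^*$ and $y_{uv}=(1-\theta(K-1)/2)\,y_u^*$. Moreover, $y_u^*(T)\neq0$ and $N_u(y,A)\leqslant C-c(y^2+A^2)$ for some $c,C>0$. Hence $T^*\to0$ as $K\to\infty$.
\end{remark}

One might hope to avoid the loss by adjusting the coefficients in \eqref{mf} and \eqref{mfa}, possibly depending on $n$ and on the insurer. The following lower bound excludes this.

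\begin{theorem}\label{thm:det}
Assume $\bar\theta<1$ and $T>T^*$. There is $\varepsilon_0>0$ with the following property. For every $L<\infty$ and all $n\geqslant n_0(L)$, no deterministic profile with $|\ell_{i,u}|\leqslant L$ is a robust $\varepsilon_0$-equilibrium.
\end{theorem}
\begin{proof}
See Appendix \ref{app:mf}.
\end{proof}

A repair with uniformly bounded coefficients must therefore react to the market. We replace $p$ in \eqref{mf} by weights that favour the types whose portfolios have performed well:
\begin{equation}\label{tilt}
\ell_u=y_u^*+\theta_u\frac{\sum_vw_vy_v^*}{1-\sum_vw_v\theta_v},\qquad
w_v=\frac{p_ve^{2\bg G_v/n}}{\sum_{v'}p_{v'}e^{2\bg G_{v'}/n}},\qquad \rd G_u=\ell_u\,\rd R,\quad G_u(0)=0 .
\end{equation}
Each insurer can compute these weights from market data alone.

\begin{theorem}\label{thm:repair}
Assume $\max_u\theta_u<1$ and let $T>0$ be arbitrary. Then \eqref{tilt} has a unique solution, and each $\ell_u(t)$ lies in the convex hull of the numbers $y_v^*(t)/(1-\theta_v)$, $v\in\mathbb U$. For all large $n$, the profile $(\ell_u,a_u^*)$ is a robust $C/n$-equilibrium and $|J_{i,u}-V_u|\leqslant C/n$, with $C$ independent of $n$.
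\end{theorem}
\begin{proof}
See Appendix \ref{app:mf}.
\end{proof}

\begin{remark}
At maturity the numbers $y_v^*/(1-\theta_v)$ are the levels $\Lambda_v$ of Section 4. Letting $t_0\uparrow T$ in \eqref{lev} shows that every exact equilibrium satisfies
\begin{equation}\label{gap}
\max_i\|\ell_{i,u}-\ell_u^*\|_\infty\geqslant|\Lambda_u-\ell_u^*(T)|\qquad\text{whenever }\theta_u<1 .
\end{equation}
The right side does not depend on $n$. If it is positive for some type, exact equilibria cannot converge uniformly to the mean-field equilibrium, even for $T<T^*$.
\end{remark}

\section{\bf Numerical analysis}

We take the market parameters and the preferences of the first insurer from Section 6 of \citet{GLX24}:
\begin{gather*}
T=5,\quad\kappa=7.3479,\quad\nu=0.6612,\quad\rho=-0.7689,\quad m=2.9428,\\
\delta=1.5,\quad\psi_1=5,\quad\psi_2=7 .
\end{gather*}
The remaining parameters do not affect the conclusions. There are two types, which differ only in their competition weights. Type $1$ has weight $\theta$, and the rare type $0$ has weight zero. The value used by \citet{GLX24} is $\theta=0.7$.

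\begin{proposition}\label{prop:num}
Let $0<p_0\leqslant1/200$ and $n\geqslant100$, and let all insurers follow the mean-field profile.
\begin{enumerate}
\item[(i)] If $\theta=0.7$, then $T^*<4.4$ and $J_{i,1}=-\infty$.
\item[(ii)] If $\theta=0.95$, the expected utility of type $1$ under $\PP$ itself is $-\infty$. The same is then true of every penalized worst-case criterion that admits $\PP$ at zero penalty.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:num}.
\end{proof}

The harm falls on the majority. Competitive insurers hold large positions because they expect the benchmark to offset most of the risk. If their competitors happen to be non-competitive, the net exposure in (i) is at least $2.59$ times the intended one. At this exposure the robust certainty equivalent explodes before five years.

Theorem \ref{thm:exact} concerns the opposite admixture. Give the majority the weight $0.7$, and a fraction $1/200$ the weight $0.99$. The mean-field coefficient of the rare type at maturity is below $4.4\,m/(\delta+\psi_1)$. In any exact equilibrium, the essential supremum of its coefficient is at least $100\,m/(\delta+\psi_1)$ for some insurer. If the rare weight is raised to $1$, the mean-field formula barely changes, but no equilibrium exists.

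\section{\bf Conclusion}

The mean-field solution of \citet{GLX24} depends on the population through averages. With finitely many private types, the $n$-insurer game also depends on the support of the type distribution. A type with competition weight one prevents equilibrium when the equity premium is non-zero. When the mean weight is below one, the least favourable pair of types fixes a horizon at which the error of the mean-field profile passes from $O(1/n)$ to infinity. Beyond it, uniformly bounded deterministic coefficients cannot be asymptotically optimal, while exponential reweighting succeeds if all weights are below one.

Our results concern open-loop strategies with bounded investment coefficients. We do not treat the borderline $T=T^*$, and we do not claim that the rate $1/n$ is optimal. We also leave open whether exact equilibria exist for heterogeneous populations with all weights below one. If they do, they obey \eqref{lev} and \eqref{gap}.

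\appendix

\section{\bf Auxiliary results}

We fix a type $u$ and omit it from $\theta,\delta,\gamma_j,\Gamma,\Pi,\cR,N,A^y$ and $y^*$. We write $|x|_M^2=x^\top Mx$, and $\mathbf e_1,\mathbf e_2$ for the directions of $W$ and $B$. Integrals without limits are over $[0,T]$, and $\|\cdot\|_1$ is the norm of $L^1[0,T]$.

The variable $Z(t)$ has a scaled non-central chi-square law, so $\sup_{t\leqslant T}\E e^{c_0Z(t)}<\infty$ for some $c_0>0$. By Jensen's inequality,
\begin{equation}\label{Zexp}
\E\exp\Big(K\int_s^tZ\Big)<\infty\qquad\text{if }K(t-s)\leqslant c_0 .
\end{equation}
The entropy inequality $\E^\Q\eta\leqslant H(\Q)+\ln\E e^\eta$ and the bound $\Pi\geqslant H/\bg$ give
\begin{equation}\label{ent}
\cR(\xi)\geqslant-\bg^{-1}\ln\E e^{-\bg\xi}.
\end{equation}

Call a process $Y$ \emph{regular} if $Y(0)$ is constant and $\rd Y=\beta\,\rd t+\zeta^\top\rd\bW$ with $|\beta|+|\zeta|^2\leqslant C(1+Z)$. The surpluses are regular. So is any function of them with bounded first and second derivatives, such as the function in \eqref{xi}. We use three standard facts.

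\begin{enumerate}
\item[(F1)] If $Y$ is regular, then $Y(t)\in L^{\exp}$. For every $K$, we have $\E e^{K|Y(T)-Y(t)|}<\infty$ when $t$ is close to $T$. This follows from \eqref{Zexp} and the bound $\E e^{M(T)}\leqslant(\E e^{2\langle M\rangle(T)})^{1/2}$ for continuous local martingales starting at zero.
\item[(F2)] For $\Q\in\cQ$, the entropy inequality gives $\E^\Q\int Z<\infty$. Hence, if $Y$ is regular, then $\sup_t|Y(t)|\in L^1(\Q)$, and Girsanov's theorem gives
\begin{equation}\label{id}
\E^\Q Y(T)+\Pi(\Q)=Y(0)+\E^\Q\int\Big(\beta-\tfrac12|\zeta|_\Gamma^2+\tfrac12|q+\Gamma\zeta|^2_{\Gamma^{-1}}\Big)\rd t .
\end{equation}
\item[(F3)] Every progressive kernel with $|q|^2\leqslant C(1+Z)$ defines an element of $\cQ$. Indeed, \eqref{Zexp} gives Novikov's condition on short intervals, which suffices by \citet[Corollary 3.5.14]{KS91}. Gronwall's lemma then bounds $\E^\Q Z(t)$.
\end{enumerate}

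For bounded deterministic $y$, put $\Phi(y)=\cR(\int y\,\rd R)$. A \emph{Gaussian payoff} is a variable $I=c+\int e^\top\rd\bW$, where $c$ is a constant and $e$ is bounded and deterministic, with its first two components equal to zero.

\begin{lemma}\label{lem:ric}
Let $y$ be bounded and deterministic, and let $I$ be a Gaussian payoff.
\begin{enumerate}
\item[(i)] If $A^y$ exists on $[0,T]$, then $\Phi(y)=A^y(0)z^0+\kappa\bar Z\int A^y$, and \eqref{bsde} with $\xi=\int y\,\rd R+I$ has a regular solution with $Y(0)=\cR(\xi)$. Otherwise $\Phi(y)=-\infty$. In both cases
\[
\cR\Big(\int y\,\rd R+I\Big)=\Phi(y)+\cR(I),\qquad \cR(I)=c-\frac12\int|e|_\Gamma^2 .
\]
\item[(ii)] If $A^y$ explodes at a time $t^*>0$, there is $\eta>0$ such that $\Phi(\tilde y)=-\infty$ for all bounded deterministic $\tilde y$ with $\|\tilde y-y\|_1<\eta$.
\item[(iii)] If $\Phi(y)\geqslant\Phi(y^*)-\varepsilon$ with $0<\varepsilon\leqslant1$, then $\|y-y^*\|_1\leqslant C\sqrt\varepsilon$, where $C$ is independent of $y$ and $\varepsilon$.
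\end{enumerate}
\end{lemma}

\begin{proof}
(i) Where $A=A^y$ exists, set
\[
Y(t)=c+\int_0^ty\,\rd R+\int_0^te^\top\rd\bW+A(t)Z(t)+\int_t^T\big(\kappa\bar ZA-\tfrac12|e|_\Gamma^2\big)\rd s .
\]
Then $\zeta=(y+\nu\rho A)\sqrt Z\,\mathbf e_1+\nu\bar\rho A\sqrt Z\,\mathbf e_2+e$, and \eqref{ric} says that $\beta=\frac12|\zeta|_\Gamma^2$. If $A$ exists on $[0,T]$, then \eqref{id} and (F3) show that the infimum in \eqref{R} equals $Y(0)$ and is attained at $q=-\Gamma\zeta$.

Otherwise $A(t)\to-\infty$ as $t\downarrow t^*$ for some $t^*\geqslant0$, because $N$ is bounded above. For $t_1>t^*$, use $q=0$ before $t_1$ and $q=-\Gamma\zeta$ afterwards. This gives
\[
\cR(\xi)\leqslant\E Y(t_1)\leqslant C+A(t_1)\,\E Z(t_1).
\]
Since $\E Z(t_1)\geqslant\min(z^0,\bar Z)$, the right side tends to $-\infty$ as $t_1\downarrow t^*$.

(ii) As $\bar\rho>0$, there are $c,M>0$ with $N^*(A)\leqslant-cA^2$ for $A\leqslant-M$ and $1/(cM)<t^*$. Choose $t_1>t^*$ with $A^y(t_1)<-M-1$. Suppose that $A^{\tilde y}$ exists on $[0,T]$. The function $N$ is jointly concave, so on $[t_1,T]$ the difference $D=A^{\tilde y}-A^y$ satisfies
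\[
-\dot D\leqslant\partial_yN(y,A^y)(\tilde y-y)+\partial_AN(y,A^y)D,\qquad D(T)=0 .
\]
Thus $D(t_1)\leqslant C\|\tilde y-y\|_1$ with $C$ independent of $\tilde y$, and $A^{\tilde y}(t_1)<-M$ for small $\eta$. Since $N\leqslant N^*$, the solution $A^{\tilde y}$ then explodes within a further backward time $1/(cM)<t_1$. This is a contradiction.

(iii) Let $\zeta$ correspond to $y^*$ and $I=0$, so that $\zeta_1=m\sqrt Z/\gamma_1$. Take
\[
q=-\Gamma\zeta-\sqrt\varepsilon\,\operatorname{sgn}(y-y^*)\sqrt Z\,\mathbf e_1 .
\]
Under this measure $R$ has drift $-\sqrt\varepsilon\operatorname{sgn}(y-y^*)Z$. By \eqref{id},
\[
\Phi(y)\leqslant\Phi(y^*)+\int\E^\Q[Z(t)]\Big(\frac\varepsilon{2\gamma_1}-\sqrt\varepsilon\,|y-y^*|\Big)\rd t .
\]
The function $f(t)=\E^\Q Z(t)$ solves $\dot f=\kappa\bar Z+k(t)f$, with $k$ bounded independently of $y$ and $\varepsilon$. It therefore lies between two positive constants, and the claim follows.
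\end{proof}

Next we construct the hedge against unknown types. Suppose $|\ell_{k,v}|\leqslant L$ for all $v$ and all $k\neq i$. For $\omega>0$ put
\[
\ell_k^\omega=\frac{\sum_vp_ve^{\omega G_{k,v}}\ell_{k,v}}{\sum_vp_ve^{\omega G_{k,v}}}.
\]
This process is $\mathbb F$-progressive and bounded by $L$. The variance of $v\mapsto\ell_{k,v}$ under these weights is at most $L^2$, so It\^o's formula gives
\begin{equation}\label{hedge}
\frac1\omega\ln\sum_vp_ve^{\omega G_{k,v}(T)}\leqslant\int\ell_k^\omega\,\rd R+\frac{\omega L^2}2\int Z .
\end{equation}
We also set
\[
I_{i,u}^\circ=\Big(1-\frac\theta n\Big)I_{i,u}(T)-\frac\theta n\sum_{k\neq i}\sum_vp_vI_{k,v}(T).
\]
If all retentions are deterministic, this is a Gaussian payoff whose mean and variance are bounded uniformly in $n$ and in the profile.

\begin{lemma}\label{lem:hedge}
\begin{enumerate}
\item[(i)] Against any profile, insurer $i$ of type $u$ has an admissible strategy with value above $-\infty$.
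\item[(ii)] Let all retentions be deterministic, let $|\ell_{k,v}|\leqslant L$ for $k\neq i$, and let $\omega=2\bg/n$. Suppose that
\begin{equation}\label{track}
\Big|\Big(1-\frac\theta n\Big)\ell_{i,u}-\frac\theta n\sum_{k\neq i}\ell_k^\omega-y^*\Big|\leqslant\frac{2L}n .
\end{equation}
Then $J_{i,u}\geqslant\Phi(y^*)+\cR(I_{i,u}^\circ)-C_L/n$ for $n\geqslant n_L$. The constants $C_L$ and $n_L$ depend only on $L$ and the model parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The term subtracted for competitor $k$ in \eqref{xi} is at most $\frac\theta n\max_vX_{k,v}(T)$. Also, $\max_vG_{k,v}(T)$ exceeds the left side of \eqref{hedge} by at most $\omega^{-1}\ln(1/\min_vp_v)$. Choose $(1-\frac\theta n)\ell_{i,u}=\frac\theta n\sum_{k\neq i}\ell_k^\omega$. Then
\[
\xi_{i,u}\geqslant-C_\omega-\frac{\omega L^2}2\int Z-\sum_{k,v}|I_{k,v}(T)| .
\]
The variables $I_{k,v}(T)$ have all exponential moments, since their integrands are bounded. For small $\omega$, \eqref{Zexp} and \eqref{ent} give a finite value.

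(ii) Put $s=2\delta\theta/n\leqslant\omega$. By the Cauchy--Schwarz inequality, the term subtracted for competitor $k$ in \eqref{xi} is at most
\[
\frac1{2\delta}\ln\sum_vp_ve^{sG_{k,v}(T)}+\frac1{2\delta}\ln\sum_vp_ve^{sI_{k,v}(T)} .
\]
By Jensen's inequality, the first summand is at most $\theta/n$ times the left side of \eqref{hedge}. By Hoeffding's lemma, the second is at most $\frac\theta n\sum_vp_vI_{k,v}(T)+\frac\delta{n^2}\sum_vI_{k,v}(T)^2$. Hence $\xi_{i,u}\geqslant\xi^\circ-\Delta/n$, where
\[
\xi^\circ=\int y^*\rd R+I_{i,u}^\circ,\qquad
\Delta=\int h\,\rd R+\bg L^2\int Z+\frac\delta n\sum_{k\neq i}\sum_vI_{k,v}(T)^2,
\]
and $|h|\leqslant2L$ by \eqref{track}.

Each $I_{k,v}(T)$ is Gaussian with bounded mean and variance. By \eqref{Zexp}, the martingale bound in (F1) and convexity of the exponential, there is $c=c_L>0$ with $\E e^{\bg c\Delta}\leqslant C_L$ for all $n$. For $\epsilon=1/(cn)<1$, concavity gives
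\[
J_{i,u}\geqslant(1-\epsilon)\,\cR\big(\xi^\circ/(1-\epsilon)\big)+\epsilon\,\cR(-c\Delta).
\]
The last term is at least $-C_L\epsilon$ by \eqref{ent}. The solution of \eqref{ric} for $y=\chi y^*$ exists on $[0,T]$ and is smooth in $\chi$ near $\chi=1$. By Lemma \ref{lem:ric}(i), the first term is therefore $\Phi(y^*)+\cR(I_{i,u}^\circ)+O(\epsilon)$.
\end{proof}

The last lemma states that $\cR$ is strictly monotone wherever it is finite. We do not assume that the infimum in \eqref{R} is attained.

\begin{lemma}\label{lem:strict}
Let $\xi,D\in L^{\exp}$ with $D\geqslant0$. If $\cR(\xi-D)\geqslant\cR(\xi)>-\infty$, then $D=0$ almost surely.
\end{lemma}

\begin{proof}
Let $\Q\in\cQ$ have density process $\Theta$, and let $0<s<1$. The measure $\Q^s=(1-s)\Q+s\PP$ has kernel $wq$, where $w=(1-s)\Theta/((1-s)\Theta+s)$. Therefore
\begin{align*}
(1-s)\Pi(\Q)-\Pi(\Q^s)&=\frac{1-s}2\,\E^\Q\int(1-w)|q|^2_{\Gamma^{-1}}\\
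&\geqslant\frac{(1-s)H(\Q)-H(\Q^s)}{\bg}=\frac{\E f_s(\Theta(T))}{\bg}.
\end{align*}
Here $f_s(x)=(1-s)x\ln x-((1-s)x+s)\ln((1-s)x+s)$ is non-negative by convexity, and $f_s(0)=s\ln(1/s)$.

Take a minimizing sequence $\Q_j$ for $\cR(\xi)$. The hypothesis gives $\E^{\Q_j}D\to0$. Along a subsequence, $\Theta_j(T)\to0$ almost surely on $\{D>0\}$. Testing \eqref{R} with $\Q_j^s$ and applying Fatou's lemma, we obtain
\[
\cR(\xi)\leqslant(1-s)\cR(\xi)+s\,\E\xi-\bg^{-1}s\ln(1/s)\,\PP(D>0).
\]
Subtract $(1-s)\cR(\xi)$, divide by $s$ and let $s\downarrow0$. This forces $\PP(D>0)=0$.
\end{proof}

\section{\bf Proof of Theorem \ref{thm:exact}}\label{app:exact}

Fix an equilibrium and a type $u$. In this appendix, constants may depend on $n$ and on the equilibrium. All values $J_{i,u}$ are finite by Lemma \ref{lem:hedge}(i). Suppose that \eqref{lev} fails. Then there are $c>0$ and a sign $\iota\in\{-1,1\}$ such that
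\begin{equation}\label{contra}
\iota\big(m/\gamma_1-(1-\theta)\bar\ell_u\big)\geqslant c\qquad\text{a.e. on }[t_0,T]\times\Omega .
\end{equation}
This remains true if $t_0$ is increased.

\medskip\noindent\emph{Step 1: continuation values near maturity.}
We use the following case of \citet[Theorem 2]{BH06}. If $f$ is continuous, $|f(z)|\leqslant\frac{\bg}2|z|^2$ and $\E e^{\bg|\eta|}<\infty$, then the BSDE with generator $f$ and terminal value $\eta$ has a solution $(Y',\zeta)$ with $Y'$ continuous, $\int|\zeta|^2<\infty$ almost surely, and $e^{\bg|Y'(t)|}\leqslant\E[e^{\bg|\eta|}\mid\cF_t]$.

Let $F^i(t)$ be the right side of \eqref{xi} with the surpluses evaluated at time $t$. By (F1), we may increase $t_0$ so that $\eta^i=F^i(T)-F^i(t_0)$ satisfies $\E e^{4\bg|\eta^i|}<\infty$ for all $i$. Apply the quoted result with $f(z)=-\frac12|z|_\Gamma^2$, and add $F^i(t_0)$ to the solution. We obtain a solution $(Y^i,\zeta^i)$ of \eqref{bsde} on $[t_0,T]$ with terminal value $\xi_{i,u}$. By Doob's inequality in $L^4$,
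\begin{equation}\label{Ystar}
\E e^{4\bg Y^i_*}<\infty,\qquad Y_*^i:=\sup_{t_0\leqslant t\leqslant T}|Y^i(t)-F^i(t_0)| .
\end{equation}
In particular, $\sup_{[t_0,T]}|Y^i|$ is integrable under every $\Q\in\cQ$.

\medskip\noindent\emph{Step 2: optimality fixes the equity exposure.}
We claim that
\begin{equation}\label{foc}
\zeta_1^i=m\sqrt Z/\gamma_1\qquad\text{a.e. on }[t_0,T]\times\Omega .
\end{equation}
Omit $i$, and write $\xi=\xi_{i,u}$. Let $\tau_j$ be the first time at which $\int_{t_0}^t|\zeta|^2$ reaches $j$, capped at $T$. For $\Q\in\cQ$ put
\[
K(\Q)=\E^\Q\Big[Y(t_0)+\frac12\int_0^{t_0}|q|^2_{\Gamma^{-1}}\Big].
\]

We first show that $K(\Q)\geqslant\cR(\xi)$. Let $\Q_j\in\cQ$ have kernel $q$ up to $t_0$, kernel $-\Gamma\zeta$ on $(t_0,\tau_j]$, and kernel zero afterwards. On $(t_0,\tau_j]$ the $\Q_j$-drift of $Y$ is $-\frac12|\zeta|_\Gamma^2$. By the entropy inequality,
\[
\frac{H(\Q_j)}{\bg}\leqslant\Pi(\Q_j)\leqslant\Pi(\Q)+\E^{\Q_j}[Y(t_0)-Y(\tau_j)]\leqslant\Pi(\Q)+\frac{H(\Q_j)+\ln\E e^{4\bg Y_*}}{2\bg}.
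\]
By \eqref{Ystar} the entropies are bounded, so the densities are uniformly integrable. They converge almost surely to a positive limit, which by Fatou's lemma defines a measure $\Q_\infty\in\cQ$. Its kernel on $(t_0,T]$ is $-\Gamma\zeta$, so $\E^{\Q_\infty}\int_{t_0}^T|\zeta|^2<\infty$. It follows that $\cR(\xi)\leqslant\E^{\Q_\infty}\xi+\Pi(\Q_\infty)=K(\Q)$.

Now put $d=m/\gamma_1-\zeta_1/\sqrt Z$. Let $h=(d\wedge1)\vee(-1)$ on $(t_0,T]$, and $h=0$ before. For any kernel $q$, write $x=q_1+\gamma_1\zeta_1$. On $(t_0,T]$, the $\Q$-drift of $Y+\int_0^\cdot h\,\rd R$ plus the penalty rate $\frac12|q|^2_{\Gamma^{-1}}$ equals
\[
\tfrac12|q+\Gamma\zeta|_{\Gamma^{-1}}^2+h(mZ+\sqrt Zq_1)\geqslant\frac{x^2}{2\gamma_1}+h\sqrt Z\,x+\gamma_1Zhd\geqslant\frac{\gamma_1}2h^2Z,
\]
because $hd\geqslant h^2$. Put $\xi'=\xi+\int h\,\rd R$ and $D=\frac{\gamma_1}2\int h^2Z$. Stopping at $\tau_j$ and using dominated convergence gives
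\[
\E^\Q[\xi'-D]+\Pi(\Q)\geqslant K(\Q)\geqslant\cR(\xi)\qquad\text{for all }\Q\in\cQ .
\]
The payoff $\xi'$ results from the admissible deviation $\ell_{i,u}+h/(1-\theta/n)$. Hence
\[
\cR(\xi')\leqslant\cR(\xi)\leqslant\cR(\xi'-D)\leqslant\cR(\xi').
\]
Lemma \ref{lem:strict} gives $D=0$, which proves \eqref{foc}.

\medskip\noindent\emph{Step 3: a pathwise bound on the terminal variance.}
On $[t_0,T]$ define
\[
M=\frac1n\sum_{i=1}^n\big(Y^i-(1-\theta)X_{i,u}\big).
\]
Averaging \eqref{one} over $i$, with $v=u$, gives $M(T)\leqslant K_0:=\frac{n-1}\delta\ln\frac1{p_u}$. The $\PP$-drift of $M$ is at least $-C(1+Z)$, since each $Y^i$ has non-negative drift. By \eqref{foc}, the coefficient of $\rd W$ in $\rd M$ is $(m/\gamma_1-(1-\theta)\bar\ell_u)\sqrt Z$.

Fix $t\in[t_0,T)$ and an integer $j>C/c$. Let $\Q$ have kernel $\iota j\sqrt Z\,\mathbf e_1$ after $t$, and kernel zero before. By \eqref{contra}, the $\Q$-drift of $M$ after $t$ is at least $(cj-C)Z-C$. The $\Q$-drift of $Z$ is at least $-(\kappa+j\nu)Z$. Since $\sup|M|$ is $\Q$-integrable, localization gives
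\[
K_0\geqslant\E^\Q[M(T)\mid\cF_t]\geqslant M(t)-CT+(cj-C)Z(t)\int_t^Te^{-(\kappa+j\nu)(s-t)}\rd s .
\]
Letting $j\to\infty$ yields $M(t)+\frac c\nu Z(t)\leqslant K_0+CT$ almost surely. By continuity, the same holds at $t=T$. By \eqref{xi}, $M(T)$ is a Lipschitz function of the terminal surpluses. Therefore
\begin{equation}\label{dom}
Z(T)\leqslant C\Big(1+\sum_{k,v}|X_{k,v}(T)|\Big)\qquad\text{almost surely.}
\end{equation}

\medskip\noindent\emph{Step 4: untraded volatility risk violates this bound.}
Let $\Q$ now have kernel $j\sqrt Z\,\mathbf e_2$ on $[0,T]$, with $j\nu\bar\rho>\kappa$. Put $z_j=\E^\Q\int Z$. Then $z^0T\leqslant z_j<\infty$, and
\[
\E^\Q Z(T)=z^0+\kappa\bar ZT+(j\nu\bar\rho-\kappa)z_j .
\]
Under $\Q$, the processes $W$, $\tilde W$ and $\hat W_k$ remain Brownian motions. The strategies are bounded, so $\E^\Q|X_{k,v}(T)|\leqslant C(1+z_j)$ with $C$ independent of $j$. Taking expectations in \eqref{dom} gives $(j\nu\bar\rho-\kappa)z_j\leqslant C(1+z_j)$. This is false for large $j$, and \eqref{lev} follows.

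The bound by $|\Lambda_u|$ is immediate from \eqref{lev}. For $\theta_u=1$, \eqref{lev} reads $0\leqslant m/\gamma_{u1}\leqslant0$, which is impossible when $m\neq0$. \qed

\section{\bf Proofs of Theorems \ref{thm:horizon}, \ref{thm:det} and \ref{thm:repair}}\label{app:mf}

In this appendix, constants do not depend on $n$. Let $I_{k,v}^*$ be the value of $I_{k,v}(T)$ under the retention $a_v^*$. Let $\tilde I_v$ be the same variable without its integral against $\hat W_k$. For a probability vector $w$ on $\mathbb U$, put
\begin{equation}\label{Psi}
\Psi(w)=\cR\Big(\int\sum_vw_vy_{uv}\,\rd R+I_{i,u}^*-\theta\sum_vw_v\tilde I_v\Big),\qquad V_u=\Psi(p).
\end{equation}
By \eqref{mf}, $\sum_vp_vy_{uv}=y^*$. If all insurers use the retentions $a^*$, the formula in Lemma \ref{lem:ric}(i) gives
\begin{equation}\label{Vu}
\Phi(y^*)+\cR(I_{i,u}^\circ)=V_u+O(1/n),
\end{equation}
since the competitors' idiosyncratic risks contribute $n-1$ terms of order $n^{-2}$. For every profile, Jensen's inequality in \eqref{xi} gives
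\begin{equation}\label{jensen}
\xi_{i,u}\leqslant\Big(1-\frac\theta n\Big)X_{i,u}(T)-\frac\theta n\sum_{k\neq i}\sum_vp_vX_{k,v}(T).
\end{equation}

\begin{lemma}\label{lem:upper}
If the competitors use the retentions $a^*$ and any admissible investments, then every admissible strategy of insurer $i$ with type $u$ has value at most $V_u+C/n$.
\end{lemma}

\begin{proof}
Let $\Q^*$ attain the infimum defining $\Psi(p)$, as in the proof of Lemma \ref{lem:ric}(i). Under $\Q^*$, the processes $R$ and $\hat W_k$, $k\neq i$, have no drift. In particular, all trading gains have mean zero. The drifts of $\tilde W$ and $\hat W_i$ are
\[
\tilde q=-\gamma_3g(\sigma_ua_u^*-\theta\bar s),\qquad \hat q=-\gamma_4g\hat\sigma_ua_u^* .
\]
The function $a\mapsto b_u(a)+a(\sigma_u\tilde q+\hat\sigma_u\hat q)$ is concave and has the same derivative at $a_u^*$ as \eqref{mfa}. So $a_u^*$ maximizes it on $[0,1]$. Hence $\E^{\Q^*}X_{i,u}(T)\leqslant\E^{\Q^*}I_{i,u}^*$ for every strategy. By \eqref{jensen}, the value is at most
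\[
\Big(1-\frac\theta n\Big)\E^{\Q^*}I_{i,u}^*-\theta\Big(1-\frac1n\Big)\sum_vp_v\E^{\Q^*}\tilde I_v+\Pi(\Q^*)=V_u+O(1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
(i) Since $T<T^*$, all $\Phi(y_{uv})$ are finite. By concavity, $\Phi(\sum_vw_vy_{uv})$ is finite on the simplex. By Lemma \ref{lem:ric}(i), the corresponding Riccati solutions exist on $[0,T]$. Smooth dependence on parameters shows that $\Psi$ is smooth on a neighbourhood of the simplex.

For a vector of types $\mathbf v$ with $v_i=u$, let $p_{\mathbf v}=\prod_{k\neq i}p_{v_k}$, and let $w^{\mathbf v}$ be its empirical distribution. Let $(Y^{\mathbf v},\zeta^{\mathbf v})$ be the regular solution of \eqref{bsde} given by Lemma \ref{lem:ric}(i) for the terminal value $X_{i,u}(T)-\frac\theta n\sum_kX_{k,v_k}(T)$. As in \eqref{Vu}, $Y^{\mathbf v}(0)=\Psi(w^{\mathbf v})+O(1/n)$ uniformly in $\mathbf v$. The process
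\[
Y=-\frac1\delta\ln\sum_{\mathbf v}p_{\mathbf v}e^{-\delta Y^{\mathbf v}}
\]
is regular and ends at $\xi_{i,u}$. Write $\langle\cdot\rangle$ for the average with weights proportional to $p_{\mathbf v}e^{-\delta Y^{\mathbf v}}$. It\^o's formula gives $\zeta=\langle\zeta^{\mathbf v}\rangle$ and
\[
\beta-\tfrac12|\zeta|_\Gamma^2=\tfrac12\big\langle|\zeta^{\mathbf v}-\zeta|_\Gamma^2-\delta|\zeta^{\mathbf v}-\zeta|^2\big\rangle\geqslant0,
\]
because $\gamma_j\geqslant\delta$. By \eqref{id}, $J_{i,u}\geqslant Y(0)$.

Under the probabilities $p_{\mathbf v}$, both the mean and the second moment of $w^{\mathbf v}-p$ are $O(1/n)$. A second-order expansion of $e^{-\delta\Psi}$ at $p$ gives $Y(0)=V_u+O(1/n)$. Lemma \ref{lem:upper} completes the proof.

(ii) Choose $u,v$ with $T_{uv}<T$. Then $A^{y_{uv}}$ explodes at a positive time. The right side of \eqref{one} is a Gaussian payoff plus $\int y^{(n)}\rd R$, where
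\begin{equation}\label{yn}
y^{(n)}=y_{uv}+\frac{\theta_u}n(\ell_v^*-\ell_u^*).
\end{equation}
By Lemma \ref{lem:ric}(i) and (ii), $J_{i,u}=-\infty$ for large $n$. Now let insurer $i$ keep $a_u^*$ and choose $\ell_{i,u}$ so that the left side of \eqref{track} vanishes. This strategy is admissible. By Lemma \ref{lem:hedge}(ii) and \eqref{Vu}, its value is at least $V_u-C/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $0<\varepsilon_0\leqslant1/2$, and consider a deterministic robust $\varepsilon_0$-equilibrium bounded by $L$. Put
\[
y_{i,u}=\Big(1-\frac{\theta_u}n\Big)\ell_{i,u}-\frac{\theta_u}n\sum_{k\neq i}\sum_vp_v\ell_{k,v}.
\]
By \eqref{jensen}, $J_{i,u}\leqslant\Phi_u(y_{i,u})+\cR_u(I_{i,u}^\circ)$. Consider the deviation that keeps $a_{i,u}$ and makes the left side of \eqref{track} vanish. By Lemma \ref{lem:hedge}(ii), for $n$ large depending on $L$ and $\varepsilon_0$,
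\[
J_{i,u}\geqslant\Phi_u(y_u^*)+\cR_u(I_{i,u}^\circ)-2\varepsilon_0 .
\]
Thus all values are finite, and Lemma \ref{lem:ric}(iii) gives $\|y_{i,u}-y_u^*\|_1\leqslant C\sqrt{\varepsilon_0}$. Here and below, $C$ is independent of $L$ and $\varepsilon_0$.

The average of $y_{i,u}$ over $i$ differs from $\bar\ell_u-\theta_u\sum_vp_v\bar\ell_v$ by at most $2L/n$. The linear map $(x_u)\mapsto(x_u-\theta_u\sum_vp_vx_v)$ is invertible because $\bar\theta<1$, and it sends $\ell^*$ to $y^*$. Hence, for all $u$,
\begin{equation}\label{close}
\|\bar\ell_u-\ell_u^*\|_1\leqslant C(\sqrt{\varepsilon_0}+L/n).
\end{equation}

Choose $u,v$ with $T_{uv}<T$, and let $\eta$ be given by Lemma \ref{lem:ric}(ii) for $y_{uv}$. Since $J_{i,u}$ is finite, \eqref{one} shows that $\Phi_u$ is finite at $(1-\frac{\theta_u}n)\ell_{i,u}-\frac{\theta_u}n\sum_{k\neq i}\ell_{k,v}$ for each $i$. By concavity, it is finite at the average of these $n$ functions. By \eqref{close}, this average is within $C(\sqrt{\varepsilon_0}+L/n)$ of $y_{uv}$ in $L^1$. Fix $\varepsilon_0$ with $C\sqrt{\varepsilon_0}<\eta/2$. For large $n$ we obtain a contradiction with Lemma \ref{lem:ric}(ii).
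\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Since $\max_v\theta_v<1$, the coefficients in \eqref{tilt} are bounded and Lipschitz in $(G_v)_v$. The equation is driven by the continuous semimartingale $R$, so it has a unique strong solution. For $\omega=2\bg/n$ and every $k$,
\[
\ell_k^\omega=\sum_vw_v\ell_v=\frac{\sum_vw_vy_v^*}{\sum_vw_v(1-\theta_v)},\qquad \ell_u=y_u^*+\theta_u\ell_k^\omega .
\]
Thus $\ell_k^\omega$, and then $\ell_u$, is a convex combination of the numbers $y_v^*/(1-\theta_v)$. Both are bounded by a constant $L$ independent of $n$. The left side of \eqref{track} equals $\frac{\theta_u}n|\ell_k^\omega-\ell_u|\leqslant2L/n$. Lemma \ref{lem:hedge}(ii) and \eqref{Vu} give $J_{i,u}\geqslant V_u-C/n$. Lemma \ref{lem:upper} bounds the value of every strategy by $V_u+C/n$.
\end{proof}

\section{\bf Proof of Proposition \ref{prop:num}}\label{app:num}

Both types have $\gamma_1=6.5$ and $\gamma_2=8.5$, and they share the functions $A^*$ and $y^*$. For $u=1$ and $v=0$, the exposure \eqref{yn} is $\chi y^*$, where
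\[
\chi=1-\theta+\frac{\theta(1-\theta/n)}{1-\theta+\theta p_0}.
\]
The exposure $y_{10}$ corresponds to $n=\infty$. Under our assumptions, $\chi\geqslant2.59$ for $\theta=0.7$ and $\chi\geqslant17.2$ for $\theta=0.95$.

Use the time variable $s=\nu(T-t)$. Put $\varpi=\bar\rho^2\gamma_2/\gamma_1$, $f=\gamma_1\nu A^*$, $x=-\gamma_1\nu A^{\chi y^*}$ and $k=\gamma_1\chi y^*=\chi(m-\rho f)$. The two Riccati equations become
\begin{align}
f'&=\frac{m^2}2-\Big(\frac\kappa\nu+m\rho\Big)f-\frac\varpi2f^2,& f(0)&=0,\label{f}\\
2x'&=(\rho^2+\varpi)x^2-2\Big(\frac\kappa\nu+\rho k\Big)x+k(k-2m),& x(0)&=0.\label{x}
\end{align}

(i) The parameters satisfy
\begin{gather*}
4.33<m^2/2<4.34,\qquad 8.85<\kappa/\nu+m\rho<8.86,\qquad\kappa/\nu<11.113,\\
\varpi<0.54,\qquad\rho^2+\varpi>1.125 .
\end{gather*}
By \eqref{f}, $0\leqslant f\leqslant1/2$ and $f'\geqslant4.32-9f$. Hence $f(s)\geqslant0.48(1-e^{-9s})$. For $s\geqslant0.4$ this gives $f\geqslant0.466$, then $m-\rho f\geqslant3.3$, and finally $k\geqslant8.54$.

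At all times $k\geqslant2.59\,m>2m$, so $x\geqslant0$. For $s\geqslant0.4$, as long as $x$ exists, \eqref{x} therefore gives
\[
2x'\geqslant1.125x^2-9.1x+22.66 .
\]
Since $1.125\cdot22.66-4.55^2=4.79>0$, the solution explodes within a further time
\[
\int_0^\infty\frac{2\,\rd x}{1.125x^2-9.1x+22.66}=\frac2{\sqrt{4.79}}\Big(\frac\pi2+\arctan\frac{4.55}{\sqrt{4.79}}\Big)<2.5 .
\]
The explosion thus occurs at $T-t<2.9/\nu<4.4$. For $n=\infty$ this shows $T^*<4.4$. For $n\geqslant100$, inequality \eqref{one} and Lemma \ref{lem:ric}(i) give $J_{i,1}=-\infty$.

(ii) Keep the same strategies, and evaluate them by the functional $\cR^0$ obtained from \eqref{R} by replacing every $\gamma_j$ with $\delta$. Equation \eqref{x} then holds with $\rho^2+\varpi$ replaced by $1$ and with
\[
k=\delta\chi y^*\geqslant\frac{1.5}{6.5}\cdot17.2\,m>11 .
\]
So $x\geqslant0$ and $2x'\geqslant x^2-5.4x+56$. The solution explodes before $s=2\pi/\sqrt{56-2.7^2}<1<\nu T$. As before, $\cR^0(\xi_{i,1})=-\infty$. Inequality \eqref{ent} for $\cR^0$ reads $\cR^0(\xi)\geqslant-\delta^{-1}\ln\E e^{-\delta\xi}$. Hence $\E e^{-\delta\xi_{i,1}}=\infty$, which is the assertion. \qed

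\end{document}
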